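\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sparse Separable Nonnegative Matrix Factorization with $r^{\lceil k/2\rceil+\varepsilon}$ Columns: An Algorithm and a Matching Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sparse Separable NMF with Extra Columns}
\institute{}
\maketitle

\begin{abstract}
Sparse separable nonnegative matrix factorization (SSNMF) asks for $r$ columns of a matrix such that every column is a nonnegative combination of at most $k$ of them. It is NP-complete for each fixed $k\ge2$. We study how many columns an algorithm must select when $r$ are known to suffice, allowing time $f(r)$ times a polynomial in the dimensions and the largest entry of the integer input. We prove that $O(r^{\lceil k/2\rceil+\varepsilon})$ columns can always be found, with no assumption on the factors. We also prove that, for every $k\ge3$, finding $O(r^{\lceil k/2\rceil-\varepsilon})$ columns is impossible under the Strongish Planted Clique Hypothesis, even for matrices with $k+1$ rows. For $k=2$, we give an exact fixed-parameter algorithm.
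\keywords{Nonnegative Matrix Factorization \and Sparsity \and Separability \and Parameterized Approximation.}
\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) writes a data matrix $M\in\R_+^{m\times n}$ as a product $WH$ with $W\in\R_+^{m\times r}$ and $H\in\R_+^{r\times n}$. The columns of $W$ are atoms, and those of $H$ say how to mix them to obtain the data points. In multispectral unmixing, $r$ counts materials and $n$ counts pixels. It is therefore natural to let the running time depend heavily on $r$, provided that it is polynomial in $n$.

\subsection{Separability and Sparsity}

If the atoms are among the data points, the factorization is called separable, and it can be computed in polynomial time~\cite{arora}. This model cannot detect an atom inside the cone of the others. Nadisic, Vandaele, Cohen and Gillis~\cite{ssnmf} therefore added the requirement that each data point uses at most $k$ atoms, and called the problem sparse separable NMF (SSNMF). They proved that it is NP-complete for every fixed $k\ge2$. They also showed that their algorithm \textsc{brassens} solves it in polynomial time, for fixed $k$, if no atom is a nonnegative combination of $k$ other data points.

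\subsection{Limitations of the Known Results}

When this last condition fails, neither result says what can be computed. NP-completeness is compatible with an efficient algorithm that selects a few extra columns, and with an exact algorithm running in time $f(r)\,n^{O(1)}$. On the other side, exhaustive search examines about $n^r$ subsets, and greedy set cover over the $k$-tuples of columns selects $O(r^k\log n)$ columns. We show that the right exponent of $r$ is neither $1$ nor $k$, but $\lceil k/2\rceil$.

\subsection{Contributions and Outline}

\begin{itemize}
\item In Section~\ref{sec:problem}, we state matching upper and lower bounds on the number of columns. The upper bound is unconditional. The lower bound assumes the hardness of planted clique, and is proved in Appendix~\ref{app:main}. We also obtain weaker inapproximability from $\mathrm{P}\ne\mathrm{NP}$ alone.
\item In Section~\ref{sec:algo}, we describe the algorithm.
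\item In Section~\ref{sec:analysis}, we analyze it, by means of a rigidity property of bilinear systems.
\item In Section~\ref{sec:two}, we solve the case $k=2$ exactly.
\end{itemize}

\section{Sparse Separable NMF with Extra Columns}\label{sec:problem}

Throughout, $k\ge2$ is fixed, $s=\lceil k/2\rceil$, and $[j]=\{1,\dots,j\}$. The symbol $\log$ denotes the binary logarithm. Implicit constants, including those in exponents, may depend on $k$ and $\varepsilon$.

\subsection{Problem Statement and Complexity}

\begin{definition}
A set $\J$ of columns of $M$ \emph{covers} a vector if this vector is a nonnegative combination of at most $k$ columns of $\J$. It \emph{generates} $M$ if it covers every column. The smallest size of a generating set is denoted $r_k(M)$.
\end{definition}

\begin{problem}\label{pb:ssnmf}
Given $r$ and a nonnegative integer matrix $M$ with $r_k(M)\le r$, find a small generating set.
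\end{problem}

SSNMF is the case where the output must have size at most $r$. Let $|M|=m+n+\max_{i,j}M(i,j)$. We call a randomized algorithm for Problem~\ref{pb:ssnmf} \emph{admissible} if it always returns a generating set and its expected running time is $f(r)\,|M|^{O(1)}$ for a computable function $f$.

The lower bound uses the Strongish Planted Clique Hypothesis of Manurangsi, Rubinstein and Schramm~\cite{mrs}.

\begin{assumption}\label{as:spc}
For some $\delta\in(0,1/2)$, no randomized algorithm with running time $N^{o(\log N)}$ accepts the random graph $G(N,1/2)$ with probability at most $1/3$, and accepts it with probability at least $2/3$ once a clique is planted on $\lceil N^\delta\rceil$ random vertices.
\end{assumption}

\begin{theorem}\label{th:main}
Fix $k\ge3$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] There is an admissible algorithm that returns $O(r^{\lceil k/2\rceil+\varepsilon})$ columns.
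\item[(b)] Under Assumption~\ref{as:spc}, no admissible algorithm returns $O(r^{\lceil k/2\rceil-\varepsilon})$ columns, even if $M$ has only $k+1$ rows.
\end{enumerate}
\end{theorem}

The reduction behind (b) is a worst-case reduction from a gap version of the clique problem. Assumption~\ref{as:spc} is used only for the hardness of that problem. Standard worst-case assumptions give a smaller gap.

\begin{theorem}\label{th:np}
Fix $k\ge3$, and consider matrices with $k+1$ rows and entries written in unary. Approximating $r_k(M)$ within any constant factor is NP-hard. For every $\varepsilon>0$, no polynomial-time algorithm approximates it within $2^{\log^{1-\varepsilon}|M|}$, unless NP has quasi-polynomial-time algorithms.
\end{theorem}

This is proved in Appendix~\ref{app:np}. The number of rows cannot be reduced in either theorem: for $m\le k$, Carath\'eodory's theorem makes the sparsity constraint redundant, and we are left with separable NMF. Conversely, $k+1$ rows capture the general case.

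\begin{lemma}\label{lem:dim}
In time $|M|^{O(1)}$, one can compute a nonnegative integer matrix $M'$ with $k+1$ rows, $|M'|\le|M|^{O(1)}$, and the same generating sets as $M$.
\end{lemma}
\begin{proof}
Let $A$ be a $(k+1)\times m$ matrix of unknowns. For each matrix $B$ made of $j\le k+1$ independent columns of $M$, take the determinant of the first $j$ rows of $AB$. This is a nonzero multilinear polynomial with at most $m^{k+1}$ monomials. Fix the entries of $A$ one at a time in $[(n+1)^{k+1}+1]$, keeping all these polynomials nonzero. Each polynomial excludes at most one value, so this is possible. The resulting $A$ is injective on the span of any $k+1$ columns, and we take $M'=AM$. \qed
\end{proof}

\subsection{Related Work}

The closest work is~\cite{ssnmf}; we know of no later approximation or parameterized result for SSNMF. Blum, Har-Peled and Raichel~\cite{blum} and Bhaskara and Tai~\cite{bt} allow extra atoms in related models. Their guarantees involve an additive error and a sparsity that grows as the error decreases, while here the factorization is exact and $k$ is unchanged.

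Our algorithm borrows several tools. Splitting a $k$-tuple into halves is familiar from the refutation of random formulas~\cite{gk}. Lemma~\ref{lem:linear} combines Forster's isotropic position~\cite{forster}, used for dimension bounds by Dvir, Saraf and Wigderson~\cite{dsw}, with Gaussian threshold rounding~\cite{kms}. Raz and Solymosi~\cite{rs} proved a related statement, that dense frameworks in the plane have rigid parts. Passing to a subgraph that maximizes $|E|/|V|^{1+\varepsilon}$ is standard in extremal graph theory. The outer loop is multiplicative reweighting, followed by the dual VC-dimension argument of Moran and Yehudayoff~\cite{my}.

Our lower bound follows the compression approach to parameterized inapproximability~\cite{chalermsook}. The idea of deducing agreement between local views from many short paths comes from Dinur and Manurangsi~\cite{dm}. Their constraints are unrestricted, while ours must be linear relations between points of line segments, which calls for a different encoding. The parameterized results of these two papers assume the gap version of the Exponential Time Hypothesis. We avoid it, because subexponential algorithms for 3-SAT have been announced~\cite{openai,mp}. We know of no consequence of these algorithms for Assumption~\ref{as:spc}.

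\section{Proposed Algorithm}\label{sec:algo}

We split the atoms used by each data point into two groups of size at most $s$. There are $O(r^s)$ groups, and each data point is a constraint between two of them, expressed by signs of bilinear forms. We first explain how to handle such constraints.

\subsection{Sign Patterns of Bilinear Forms}\label{sec:signs}

Fix an integer $d$ and $\varepsilon,\gamma\in(0,1)$. A loopless multigraph $G=(V,E)$ with $E\neq\emptyset$ is \emph{balanced} if every $S\subseteq V$ spans at most $(|S|/|V|)^{1+\varepsilon}|E|$ edges.

\begin{problem}\label{pb:signs}
We are given a balanced $G$, nonempty finite sets $A_u\subset\Z^d$ for $u\in V$, and an integer bilinear form $Q_e(a)=Q_e(a_u,a_v)$ for each edge $e=uv$. Find a list of elements of $\prod_uA_u$ such that, for every $a\in\prod_uA_u$, some $b$ in the list satisfies $\operatorname{sign}Q_e(b)=\operatorname{sign}Q_e(a)$ for all but $\gamma|E|$ edges. Signs take values in $\{-,0,+\}$.
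\end{problem}

We solve it by branching according to precomputed rules. Let $\kappa=\kappa(d,\varepsilon,\gamma)$ be the constant of Lemma~\ref{lem:table} below. A \emph{scheme} consists of an integer $C\ge2$, a subdivision of $[-1,1]^d$ into equal closed cubes, and at most $C^\kappa$ \emph{regions}. A region is a product $\prod_u\Omega_u$, where each $\Omega_u$ is a union of these cubes. A \emph{cell} is a product of one cube for each $u$. For $F\subseteq E$, the scheme \emph{serves} the forms $(\bar Q_e)_{e\in F}$ if:
\begin{enumerate}
\item[(S1)] for each region, at least half of these forms satisfy $|\bar Q_e|<1/C$ throughout the region;
\item[(S2)] for each cell contained in no region, one of the forms has no zero in the cell.
\end{enumerate}
Lemma~\ref{lem:table} gives a finite table of schemes that serves all forms with coefficients in $[-1,1]$, provided that $|F|\ge\gamma|E|$.

A node of the search tree is a product $\prod_uB_u$ of nonempty sets $B_u\subseteq A_u$, and the root is $\prod_uA_u$. An edge is \emph{open} at a node if the sign of $Q_e$ is not constant there. Let $F$ be the set of open edges and $\mu_e$ the maximum of $|Q_e|$ on the node. By integrality, $\mu_e\ge1$ for $e\in F$. The node is processed as follows.
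\begin{enumerate}
\item If $|F|\le\gamma|E|$, add any element of the node to the list and stop.
\item For each $u$, choose in $B_u$ a basis of its span with maximum volume. Pad it with zero columns to a $d\times d$ matrix $D_u$. By Cramer's rule, each $a\in B_u$ equals $D_uz_u(a)$ for some $z_u(a)\in[-1,1]^d$.
\item For $e=uv\in F$, put $\bar Q_e(z,z')=Q_e(D_uz,D_vz')/\mu_e$. Its coefficients lie in $[-1,1]$. Look up a scheme that serves these forms.
\item For each region, and each cell contained in no region, create the child consisting of those $a$ for which $(z_u(a_u))_u$ lies in it. Discard empty children.
\end{enumerate}

\subsection{From Sign Patterns to Columns}\label{sec:outer}

By Lemma~\ref{lem:dim}, we assume $m=k+1$. We remove zero columns and assume $n,r\ge2$. Let
\[
\mathcal V=\{1,2\}\times\{I\subseteq[r]:|I|\le s\},\qquad R=|\mathcal V|=O(r^s).
\]
A value of $u=(i,I)\in\mathcal V$ is an $|I|$-tuple of columns of $M$. We pad it with zeros to an $s$-tuple and record the values of all monomials of degree at most $2k$ in its entries. This gives a set $A_u\subset\Z^d$, where $d$ depends only on $k$.

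Let $p$ be a column, and let $u=(1,I)$ and $v=(2,I')$ with $1\le|I|+|I'|\le k$. If $B$ is the concatenation of the two tuples, the conditions
\begin{equation}\label{eq:cone}
\det(B^TB)>0,\qquad \det\big([B,p]^T[B,p]\big)=0,\qquad \operatorname{adj}(B^TB)B^Tp\ge0
\end{equation}
say that the columns of $B$ are independent and that $p$ lies in their cone. These are at most $k+2$ polynomials of degree at most $2k$ in $B$. Each is therefore an integer bilinear form on $A_u\times A_v$. We add zero forms to have exactly $k+2$, and set $\gamma=1/(2k+4)$.

Given a multiset $P$ of columns, the procedure \textsc{partial} tries every way to associate such a pair $uv$ with each $p\in P$. Each choice defines a multigraph on $\mathcal V$ with $|P|$ edges. Starting from $\J=\emptyset$, it repeats the following while at least $|P|/2$ edges remain.
\begin{enumerate}
\item Choose a nonempty $S\subseteq\mathcal V$ maximizing $e(S)/|S|^{1+\varepsilon}$, where $e(S)$ counts the remaining edges inside $S$. These edges form a balanced multigraph on $S$.
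\item Replace each of them by $k+2$ parallel edges, one for each form. The multigraph stays balanced. Solve Problem~\ref{pb:signs} on it.
\item Take an assignment in the list that satisfies~\eqref{eq:cone} for the most points $p$. Add its columns to $\J$, and delete the edges inside $S$.
\end{enumerate}
Among all choices, \textsc{partial} returns a set $\J$ that covers the most elements of $P$.

The main algorithm gives weight $1$ to every column and performs $t=\lceil20\log n\rceil$ rounds. In round $j$, it draws a sample $P$ of size $r^{O(1)}$ according to the weights and calls \textsc{partial}. It repeats this until the result $\J_j$ covers at least $1/5$ of the weight, and then halves the weights of the covered columns. At the end, it finds by exhaustive search a smallest subfamily of $\J_1,\dots,\J_t$ such that every column is covered by one of its members. It returns the union of this subfamily.

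\section{Analysis of the Algorithm}\label{sec:analysis}

The main point is that a scheme needs only $C^\kappa$ regions, with $\kappa$ independent of the size of $G$.

\subsection{Correctness of the Branching}

In this subsection, $G=(V,E)$ is balanced and $F\subseteq E$ satisfies $|F|\ge\gamma|E|$.

\begin{lemma}\label{lem:linear}
There is an integer $\kappa_0=\kappa_0(d,\varepsilon,\gamma)$ with the following property. Let $(X_u)_{u\in V}$ be subspaces of dimension at most $d$ of a real vector space, and let $0\ne x_e\in X_u\cap X_v$ for each $e=uv\in F$. Then some subspace spanned by fewer than $\kappa_0$ of these vectors contains $x_e$ for at least $|F|/(2\kappa_0)$ edges $e\in F$.
\end{lemma}
\begin{proof}
Let $p$ and $p'$ be the probabilities that a standard Gaussian vector has norm at least $\tau$, in dimensions $1$ and $d$ respectively. Both are $\exp(-(1+o(1))\tau^2/2)$ as $\tau\to\infty$. Fix $\tau$ with
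\begin{equation}\label{eq:tail}
\gamma p/2>(2p')^{1+\varepsilon},
\end{equation}
and then $\kappa_0$ with $4\kappa_0^{-1/2}p^{-2}\le1/3$.

Suppose that the conclusion fails. Apply a generic linear map to $\R^{\kappa_0}$, which keeps every independent family of at most $\kappa_0$ vectors $x_e$ independent. Every hyperplane through the origin now contains fewer than $|F|/(2\kappa_0)$ of the vectors. By compactness, there is $\eta>0$ such that, for every unit vector $w$, we have $|\ip{w}{x_e}|\ge\eta$ for all but $|F|/(2\kappa_0)$ edges.

Let $A$ have determinant $1$, largest singular value $\sigma$, and corresponding right singular vector $w$. Then $\|Ax\|\ge\sigma|\ip wx|$ and $\|Ax\|\ge\sigma^{1-\kappa_0}\|x\|$. Hence the mean of $\log\|Ax_e\|$ over $F$ is at least $\frac12\log\sigma$ minus a constant independent of $A$, and it attains a minimum. Apply a minimizer and rescale the $x_e$ to unit length. Stationarity says that the mean of $x_ex_e^T$ is $I/\kappa_0$. So the mean of $|\ip{x_e}{x_{e'}}|$ over $F^2$ is at most $\kappa_0^{-1/2}$.

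Let $g$ be a standard Gaussian vector. Let $Y$ be the fraction of $e\in F$ with $|\ip g{x_e}|\ge\tau$, and let $S$ be the set of $u$ such that the projection of $g$ on the transformed $X_u$ has norm at least $\tau$. Every edge counted by $Y$ lies inside $S$. By Gebelein's inequality, the correlation between functions of two jointly Gaussian variables is at most the absolute correlation of the variables. Thus $Y$ has mean $p$ and variance at most $\kappa_0^{-1/2}$, and $Y\ge p/2$ with probability at least $2/3$. By Markov's inequality, $|S|\le2p'|V|$ with probability at least $1/2$. When both events occur, \eqref{eq:tail} contradicts the balance of $G$. \qed
\end{proof}

We use the following facts from real algebraic geometry~\cite{bcr}. A semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds. Semialgebraic maps do not increase dimension, and those with finite fibers preserve it. Also, a bounded semialgebraic set of dimension $j$ can be covered by $O(\theta^{-j})$ balls of radius $\theta$ centered in the set, as $\theta\to0$, with a constant depending on the set~\cite{yc}.

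\begin{lemma}\label{lem:zero}
There is $\kappa_1=\kappa_1(d,\varepsilon,\gamma)$ with the following property. Let $(Q_e)_{e\in F}$ be real bilinear forms with common zero set $Z\subseteq(\R^d)^V$. For all sufficiently small $\theta>0$, there are at most $\theta^{-\kappa_1}$ tuples $(L_u)_{u\in V}$ of subspaces of $\R^d$ such that:
\begin{enumerate}
\item[(i)] for each tuple, $Q_e$ vanishes on $L_u\times L_v$ for at least half of the edges $e=uv\in F$;
\item[(ii)] for each $z\in Z\cap([-1,1]^d)^V$, some tuple has $\operatorname{dist}(z_u,L_u)\le\theta$ for all $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $S\subseteq V$, let $\pi_S(z)=(z_u)_{u\in S}$. On a connected semialgebraic analytic manifold, the points where some $\pi_S$ has less than its maximal rank form a closed semialgebraic subset of smaller dimension. By induction on dimension, $Z$ is therefore a finite union of semialgebraic analytic manifolds on which every $\pi_S$ has constant rank. Fix one of them, $\Sigma$.

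\emph{Step 1: choosing a few vertices.} In the cotangent space at a point of $\Sigma$, let $X_u$ be the span of the differentials of the coordinates of $z_u$. For $T\subseteq V$, let $\bar X_u$ be the image of $X_u$ modulo $\sum_{v\in T}X_v$. Call $uv\in F$ \emph{free} if $\bar X_u\cap\bar X_v=0$. This depends only on the ranks of the maps $\pi_S$, and so not on the point.

Start with $T=\emptyset$. While more than half of $F$ is not free, choose a nonzero $x_e\in\bar X_u\cap\bar X_v$ for each such edge. Apply Lemma~\ref{lem:linear} to these edges, with $\kappa_0=\kappa_0(d,\varepsilon,\gamma/2)$. Add to $T$ one endpoint of each of the fewer than $\kappa_0$ edges whose vectors span the resulting subspace. At least $|F|/(4\kappa_0)$ vectors $x_e$ become zero, so $\sum_{uv\in F}(\dim\bar X_u+\dim\bar X_v)$ decreases by at least $|F|/(2\kappa_0)$. This sum is initially at most $2d|F|$. We therefore stop with $|T|\le4d\kappa_0^2$ and at least half of $F$ free.

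\emph{Step 2: the subspaces.} For $z\in\Sigma$, let $Y$ be the connected component through $z$ of the fiber of $\pi_T|_\Sigma$. It is an analytic manifold. Let $L_u(z)$ be the linear span of $\pi_u(Y)$. By analyticity, $L_u(z)$ is also spanned by the image of any nonempty open subset of $Y$.

Let $e=uv$ be free. On $Y$, the maps $\pi_u$ and $\pi_v$ have constant ranks $\dim\bar X_u$ and $\dim\bar X_v$, and the rank of $(\pi_u,\pi_v)$ is their sum. By the constant rank theorem, $\pi_u$ and $\pi_v$ are submersions onto submanifolds $N_u$ and $N_v$ near $z$, and $(\pi_u,\pi_v)$ is a submersion to $N_u\times N_v$. Its image contains a product $N_u'\times N_v'$ of nonempty open subsets. The form $Q_e$ vanishes on this product, since $Y\subseteq Z$. By bilinearity, it vanishes on $L_u(z)\times L_v(z)$.

\emph{Step 3: counting.} Let $\Pi(z)$ be the tuple of orthogonal projectors on the $L_u(z)$. The map $\Pi$ is semialgebraic, because $L_u(z)$ can be defined from arbitrarily small neighborhoods of $z$ in its fiber. It takes finitely many values on each fiber, since a fiber has finitely many components. Hence $\{(\pi_T(z),\Pi(z)):z\in\Sigma\}$ has dimension at most $d|T|$, and so does the bounded set $\Pi(\Sigma)$. Cover it by $O(\theta^{-d|T|})$ balls of radius $\theta/\sqrt d$ centered in it. The centers satisfy (i). They satisfy (ii) for $z\in\Sigma$, because $z_u\in L_u(z)$. We do this for every $\Sigma$ and take $\kappa_1=4d^2\kappa_0^2+1$, which absorbs the constants for small $\theta$. \qed
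\end{proof}

\begin{lemma}\label{lem:table}
Let $\kappa=\kappa_1+1$. From $G$ and $F$, one can compute a finite set of schemes such that every family $(Q_e)_{e\in F}$ with coefficients in $[-1,1]$ is served by one of them.
\end{lemma}
\begin{proof}
First fix the forms. Let $\theta=1/(7d^2C)$, with $C$ so large that Lemma~\ref{lem:zero} applies and gives at most $C^\kappa$ tuples. Use cubes of diameter at most $\theta$. For each tuple, define a region by letting $\Omega_u$ be the union of the cubes at distance at most $2\theta$ from $L_u$. All points of $\Omega_u$ are within $3\theta$ of $L_u$, and $Q_e$ has operator norm at most $d$. So if $Q_e$ vanishes on $L_u\times L_v$, then $|Q_e|\le6\theta d^{3/2}<1/C$ on the region. This is (S1).

Consider the points $z\in([-1,1]^d)^V$ such that, for every tuple, $\operatorname{dist}(z_u,L_u)\ge2\theta$ for some $u$. They form a compact set, which is disjoint from $Z$ and contains every cell that lies in no region. On this set, $\max_{e\in F}|Q_e|$ is bounded below by a positive number. Hence (S2) holds for a sufficiently fine subdivision.

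The families served by a given scheme form an open semialgebraic set defined over $\mathbb Q$. By compactness of the set of coefficients, finitely many schemes suffice. Whether a given finite set suffices is a first-order sentence over the reals, and so is decidable by Tarski's theorem. We enumerate finite sets of schemes until one does. \qed
\end{proof}

The children of a node cover it, and at a leaf all but $\gamma|E|$ forms have constant sign. The procedure of Section~\ref{sec:signs} therefore solves Problem~\ref{pb:signs}, provided that its tree is finite. We now bound this tree.

\subsection{Computational Cost}

\begin{lemma}\label{lem:cost}
Let $\mu\ge1$ bound all $|Q_e|$ on $\prod_uA_u$. The search tree has at most $f(G)\,\mu^{2(\kappa+1)/\gamma}$ nodes, for a computable function $f$.
\end{lemma}
\begin{proof}
Give each node the weight
\[
w=\prod_{e\text{ open}}\mu_e^{2(\kappa+1)/(\gamma|E|)}.
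\]
Weights are at least $1$ and do not increase along a branch. The root has weight $w_0\le\mu^{2(\kappa+1)/\gamma}$. Call a child \emph{closing} if it has fewer open edges than its parent. By (S2), every other child comes from a region. By (S1), at least $\gamma|E|/2$ of its numbers $\mu_e$ have been divided by $C$ or more. The non-closing children of a node of weight $w$ thus have total weight at most $C^\kappa C^{-\kappa-1}w\le w/2$.

The tables give a computable bound $\Delta=\Delta(G)$ on the number of children of a node. Let $W_j$ be the total weight of the nodes reached by exactly $j$ closing steps. Then $W_0\le2w_0$ and $W_{j+1}\le2\Delta W_j$. A branch has at most $|E|$ closing steps, so the number of nodes is at most $\sum_{j\le|E|}W_j\le2(2\Delta)^{|E|+1}w_0$. \qed
\end{proof}

In Section~\ref{sec:outer}, both $\mu$ and $|A_u|$ are $|M|^{O(1)}$. Bases of maximum volume are found by enumeration, as $d$ is constant. So \textsc{partial} runs in time $f(r)|M|^{O(1)}$ on samples of size $r^{O(1)}$.

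\subsection{Number of Selected Columns}

\begin{proof}[of Theorem~\ref{th:main}(a)]
We first analyze \textsc{partial}. Comparing a chosen set $S$ with $\mathcal V$ gives
\[
e(S)\ge\frac{|P|}{2}\Big(\frac{|S|}{R}\Big)^{1+\varepsilon}\ge\frac{|P|\,|S|}{2R^{1+\varepsilon}}.
\]
The numbers $e(S)$ sum to at most $|P|$, so $|\J|\le s\sum_S|S|\le2sR^{1+\varepsilon}$.

Fix a generating set $w_1,\dots,w_r$, with repetitions if needed. By Carath\'eodory's theorem, each $p\in P$ lies in the cone of at most $k$ independent $w_i$. Split their indices into sets $I,I'$ of size at most $s$. For this choice of edges, the values $(w_i)_{i\in I}$ satisfy~\eqref{eq:cone} for all $p$. For each $S$, the list then contains an assignment with at most $\gamma(k+2)e(S)=e(S)/2$ different signs, and this assignment covers at least $e(S)/2$ points. At least $|P|/2$ edges are deleted in total. Hence \textsc{partial} covers at least a quarter of $P$.

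The vectors covered by $2sR^{1+\varepsilon}$ columns form a union of $r^{O(1)}$ simplicial cones, each an intersection of at most $2k+2$ halfspaces. Let $h=r^{O(1)}$ bound the total number of halfspaces. The class of such unions has VC-dimension $h^{O(1)}$. In a class of VC-dimension $v\geq1$, a sample of size $O(v)$ estimates all probabilities within $1/20$, with probability at least $1/2$~\cite{vc}. For a suitable sample size $r^{O(1)}$, each round therefore needs at most two calls in expectation.

Each round multiplies the total weight by at most $0.9$. A column covered in $c$ rounds satisfies $2^{-c}\le0.9^tn$, so $c\ge0.15t-\log n\ge t/10$.

Consider the subsets $\{j:\J_j\text{ covers }p\}$ of $[t]$, as $p$ ranges over the columns. If they shatter $v$ indices, then $2^v$ is at most the number of faces of an arrangement of $vh$ hyperplanes in $\R^{k+1}$, which is at most $(2vh+1)^{k+1}$. Thus their VC-dimension is $O(\log r)$. A family of VC-dimension $v\ge1$ whose members have density at least $1/10$ has a hitting set of size $O(v)$~\cite{hw}. So $O(\log r)$ of the sets $\J_j$ suffice, and the search over $2^t=n^{O(1)}$ subfamilies finds them. The output has $O(r^{s(1+\varepsilon)}\log r)$ columns. Replacing $\varepsilon$ by $\varepsilon/(2s)$ concludes the proof. \qed
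\end{proof}

\section{The Case $k=2$}\label{sec:two}

For $k=2$ the exponent $\lceil k/2\rceil$ equals $1$, and no extra column is needed.

\begin{theorem}\label{th:two}
Given $r\ge2$ and a nonnegative rational matrix $M$, a deterministic algorithm finds a generating set of size at most $r$ for $k=2$, if there is one. Its running time is $2^{O(r^4\log r)}$ times a polynomial in the binary length of $M$.
\end{theorem}
\begin{proof}
Scale the nonzero columns to unit $\ell_1$ norm, and let $X$ be the resulting point set. We seek $w_1,\dots,w_r\in X$ such that the at most $r^2$ segments $[w_i,w_j]$ cover $X$. Call a line \emph{rich} if it contains more than $r^2$ points of $X$. Two of these lie on a common segment, which then spans the line. So, if a solution exists, there are at most $r^2$ rich lines, and at most $r^4$ points lie on none of them. Otherwise we reject.

Let $P$ consist of the points of $X$ on no rich line, those on two rich lines, and the first and last $r^2+1$ points of each rich line. Then $|P|=O(r^4)$. It suffices to cover $P$. Indeed, two of the first $r^2+1$ points of a rich line then lie on a common segment, which is contained in the line, and the same holds for the last $r^2+1$. The two outermost $w_i$ on this line thus cover all its points outside $P$.

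For each $i$, guess either the point $w_i\in P$, or a rich line $\ell_i$ with $w_i\in\ell_i\setminus P$. For each $p\in P$, guess $(i,j)$ with $p\in[w_i,w_j]$, including the order of $w_i,w_j$ when $\ell_i=\ell_j$. There are $2^{O(r^4\log r)}$ guesses. If one endpoint is known, or if $\ell_i=\ell_j$, the constraint splits into conditions on single points. Otherwise $w_i\ne p$ and $w_i\notin\ell_j$, so $w_i$ determines $w_j$, and conversely. In each connected component of these last constraints, try all values of one point and propagate. \qed
\end{proof}

\section{Conclusion}

Under Assumption~\ref{as:spc}, the number of columns that admissible algorithms can guarantee for SSNMF has exponent exactly $\lceil k/2\rceil$. The algorithm of Section~\ref{sec:algo} is of theoretical interest only, since we give no explicit bound on $f$. For $k\ge3$, its running time is polynomial in the magnitude of the entries rather than in their binary length. We leave open whether this can be avoided, whether the same guarantee is possible in polynomial time, and whether Theorem~\ref{th:main}(b) follows from a weaker assumption.

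\appendix
\section{Proof of Theorem~\ref{th:main}(b): Hardness below $r^{\lceil k/2\rceil}$}\label{app:main}

We reduce from the following problem.

\begin{problem}[GAP-CLIQUE]
Given: a graph on $N$ vertices, partitioned into nonempty parts $V_1,\dots,V_K$. A \emph{transversal} is an element $x\in\prod_iV_i$.

\noindent Question: is some transversal a clique (yes-instance), or does every transversal span at most $\frac34\binom K2$ edges (no-instance)?
\end{problem}

\subsection{Construction}

Fix an integer $L\ge2$ such that $(L/2)^s\ge(2\Lambda)^{s-\varepsilon/2}$, where $\Lambda=k^sL$. Let $q$ be sufficiently large in terms of $k$ and $L$, and let $K$ be sufficiently large in terms of $q$. Put
\[
\rho=\lfloor q^{1/8}\rfloor,\qquad r=3k\Lambda^q\le(2\Lambda)^q.
\]
A \emph{position} is an element of $\{0,\dots,\Lambda-1\}^q$. A \emph{curve} is a polynomial $\beta(t)$ of degree less than $s$ with coefficients in $\{0,\dots,L-1\}^q$. There are $L^{sq}$ curves, and $\beta(1),\dots,\beta(k)$ are positions.

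Let $\mathcal C\subset\R^k$ consist of the values on $[k]$ of the real polynomials of degree less than $s$. Choose $h_1,\dots,h_k\in\Z^{k-s}$ with $\mathcal C=\{y:\sum_ty_th_t=0\}$. By interpolation, there is an integer $c_k$ such that
\begin{equation}\label{eq:interp}
\|y\|_\infty\le c_k\max_{t\in S}|y_t|\qquad\text{for all }y\in\mathcal C\text{ and }S\subseteq[k]\text{ with }|S|\ge s.
\end{equation}

Identify the vertices of the graph with distinct vectors of $\{0,1\}^b$, where $b=\lceil\log N\rceil$. Split $[K]$ into $\lceil K/\rho\rceil$ blocks of size at most $\rho$. Draw independent uniform vectors $g_1,\dots,g_K\in\{\pm1\}^q$. For a position $\alpha$ and a transversal $x$, define the sketch
\[
\varphi_\alpha(x)=\Big(\sum_{i\in B}\ip{g_i}{\alpha}\,x_i\Big)_{\text{blocks }B}\in\Z^D,\qquad D=b\lceil K/\rho\rceil.
\]
It is linear in $\alpha$, and its entries have absolute value at most $\rho\Lambda q\le q^2$.

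For $i$ in a block $B$, call $\alpha$ \emph{heavy} for $i$ if $|\ip{g_i}\alpha|\ge q^{7/8}$, and \emph{quiet} for $i$ if $\sum_{j\in B\setminus\{i\}}|\ip{g_j}\alpha|\le q^{3/4}$. If both hold, we say that $\alpha$ \emph{reads} $i$. In this case $\varphi_\alpha(x)$ determines $x_i$, since the other terms cannot compensate for a change in a bit of $x_i$. A transversal $x$ is \emph{valid at $\alpha$} if $x_i$ and $x_j$ are adjacent whenever $\alpha$ reads two distinct indices $i,j$.

The matrix $M$ has one row for each \emph{site} $(t,\alpha)$, where $t\in[k]$ and $\alpha$ is a position, and $k-s$ further rows. Let $\mathbf e_{t,\alpha}$ be the unit vector of a site. For $y\in\Z^D$, put $\bar y=\sum_{j=1}^Dy_jq^{3(j-1)}$. Put $Y_t=q^{3D}(c_k+1)^t$ for $0\le t\le k$, so that $|\bar y|\le Y_0$ for every sketch $y$. There are three kinds of columns.
\begin{itemize}
\item For each site $(t,\alpha)$ and each value $y=\varphi_\alpha(x)$ with $x$ valid at $\alpha$, there is a \emph{label} $(\mathbf e_{t,\alpha},\bar yh_t)$. For the analysis, we fix one such $x$ as its \emph{witness}.
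\item For each site, there are two \emph{endpoints} $(\mathbf e_{t,\alpha},\pm Y_th_t)$.
\item For each curve $\beta$, there is a \emph{test} $(\sum_t\mathbf e_{t,\beta(t)},0)$.
\end{itemize}
Adding a large multiple of the sum of the site rows to the other rows makes $M$ nonnegative. Lemma~\ref{lem:dim} then reduces it to $k+1$ rows. Neither step changes the generating sets, so we analyze the columns as listed.

To list the labels, run through all $y\in\Z^D$ with entries in $[-q^2,q^2]$, and look for a preimage block by block. Validity does not depend on the preimage found. For $K\ge\rho^2$, both $|M|$ and the time of the construction are thus at most
\begin{equation}\label{eq:size}
2^{O(q)}N^{O(K(\log q)/\rho)}.
\end{equation}

\begin{lemma}\label{lem:test}
If $\J$ covers the test of $\beta$ but does not contain it, then $\J$ contains labels at the $k$ sites $(t,\beta(t))$ whose sketches $y^1,\dots,y^k$ satisfy $(y^1_j,\dots,y^k_j)\in\mathcal C$ for all $j\in[D]$.
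\end{lemma}
\begin{proof}
The site rows are nonnegative, so the combination uses only columns whose sites are among those of $\beta$. This excludes all other tests. It must then use exactly one label or endpoint $(\mathbf e_{t,\beta(t)},z_th_t)$ for each $t$, with coefficient $1$. Hence $z\in\mathcal C$. Suppose that an endpoint is used, and take the largest such $t$. The other $k-1\ge s$ entries of $z$ have absolute value at most $Y_{t-1}$, so~\eqref{eq:interp} gives $Y_t\le c_kY_{t-1}$, which is false. Therefore $\sum_jq^{3(j-1)}\sum_ty_j^th_t=0$. The entries of the inner sums are integers of absolute value less than $q^3$, so they all vanish. \qed
\end{proof}

\begin{lemma}\label{lem:agree}
Let $x^1,\dots,x^k$ be the witnesses of the labels in Lemma~\ref{lem:test}, and suppose that $\beta(1),\dots,\beta(k)$ are quiet for $i$. Then $x_i^t$ is the same for all $t$ such that $\beta(t)$ is heavy for $i$.
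\end{lemma}
\begin{proof}
Fix one of the $b$ bits, and let $\xi_t$ be its value in $x_i^t$. Let $z_t$ be the corresponding entry of $y^t$, and let $a_t=\ip{g_i}{\beta(t)}$. Both $z$ and $a$ belong to $\mathcal C$, and $|z_t-\xi_ta_t|\le q^{3/4}$. Some $\xi\in\{0,1\}$ equals $\xi_t$ for at least $\lceil k/2\rceil=s$ indices $t$. By~\eqref{eq:interp}, $\|z-\xi a\|_\infty\le c_kq^{3/4}$. So $\xi_t\ne\xi$ implies $|a_t|\le(c_k+1)q^{3/4}<q^{7/8}$. \qed
\end{proof}

\subsection{Two Combinatorial Lemmas}

We will propagate the agreement of Lemma~\ref{lem:agree} along walks. The next lemma provides many walks, and the one after shows that one of them is heavy throughout.

\begin{lemma}\label{lem:walks}
For each $C\ge1$ there is $\ell_0$ such that the following holds for large $q$. Consider a nonempty multigraph without isolated vertices, with at most $2^{Cq}$ vertices, each of which has a color. Suppose that, at each vertex, at most a fraction $2^{-q}$ of the edges lead to any one color. Then there are $\ell\le\ell_0$ and $2^{q-1}$ vertices of distinct colors such that any two of them, possibly equal, are joined by $\lceil2^{q/3}\rceil$ walks of length $4\ell$ whose interiors use pairwise disjoint sets of colors.
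\end{lemma}
\begin{proof}
Let $X_0,X_1,\dots$ be the stationary random walk, and consider the conditional entropies $H_j=H(X_j\mid X_0)\in[0,Cq]$. By telescoping, some power of two $\ell\le\ell_0=2^{\lceil100C\rceil}$ satisfies $H_{2\ell}-H_\ell\le q/100$.

Call $(u,v)$ \emph{blocked} if some set $B(u,v)=B(v,u)$ of at most $2^{q/2}$ colors meets the interior of every walk of length $2\ell$ from $u$ to $v$. For other pairs, put $B(u,v)=\emptyset$. Let $p$ be the probability that $(X_0,X_{2\ell})$ is blocked. Let $\mathcal E$ be the event that one of $X_1,\dots,X_\ell$ has its color in $B(X_0,X_{2\ell})$. By reversibility, $\Pr[\mathcal E]\ge p/2$.

If $X_{2\ell}$ is replaced by a conditionally independent copy given $X_0$, then $\mathcal E$ has probability at most $\ell2^{-q/2}$. The relative entropy between these two laws of $(X_0,\dots,X_\ell,X_{2\ell})$ is
\[
I(X_1,\dots,X_\ell\,;X_{2\ell}\mid X_0)=H_{2\ell}-H_\ell.
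\]
The data processing inequality, applied to $\mathcal E$, gives $\frac p2(\frac q2-\log\ell)-1\le q/100$. Thus $p\le1/6$ for large $q$.

Given $X_\ell$, the vertices $X_0$ and $X_{2\ell}$ are independent with the same law. Fix a value of $X_\ell$ for which they are blocked with probability at most $1/6$, and let $\nu$ be this law. Each color has $\nu$-measure at most $2^{-q}$. Let $U$ be the set of $u$ with $\nu\{v:(u,v)\text{ blocked}\}\le1/3$. Then $\nu(U)\ge1/2$, so $U$ contains at least $2^{q-1}$ colors.

Take $u,u'\in U$ and a set $B$ of at most $2^{q/2}$ colors. Since $2/3+2^{-q/2}<1$, some vertex $v$ with color outside $B$ is blocked with neither $u$ nor $u'$. This gives a walk of length $4\ell$ from $u$ to $u'$, through $v$, whose interior avoids $B$. We now choose the walks one at a time, letting $B$ be the set of interior colors already used. \qed
\end{proof}

\begin{lemma}\label{lem:heavy}
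For all $\delta>0$ and integers $\ell,\Lambda\ge1$, there is $c>0$ such that the following holds for large $q$. Let $\mathcal F$ be a family of at least $2^{\delta q}$ tuples $(v^1,\dots,v^\ell)$ of vectors in $\{0,\dots,\Lambda\}^q$, such that any two tuples differ in each of their $\ell$ entries. For uniform $g\in\{\pm1\}^q$, with probability at least $1-2^{-cq}$,
\[
\Psi(g):=\max_{\mathcal F}\min_{j\in[\ell]}|\ip g{v^j}|\ge cq.
\]
\end{lemma}
\begin{proof}
First consider a set $A$ of $a=\lceil2^{\delta q/(2\ell)}\rceil$ distinct vectors. By the Sauer--Shelah lemma, the sets $\{(i,h)\in[q]\times[\Lambda]:v_i\ge h\}$, for $v\in A$, shatter at least $\theta q$ pairs, where $\theta=\theta(\delta,\ell,\Lambda)>0$. Two pairs with the same $i$ cannot be shattered, so these pairs have distinct first coordinates, forming a set $I$. Given $(g_i)_{i\in I}$, shattering provides $v^+,v^-\in A$ with $g_i(v_i^+-v_i^-)\ge1$ for all $i\in I$. The other coordinates contribute to $\ip g{v^+-v^-}$ a term of mean zero and variance at most $\Lambda^2q$. So $\max_{v\in A}|\ip gv|\ge\theta q/4$ with probability $1-O(1/q)$.

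Next, draw independent uniform vectors $g^1,\dots,g^\ell$ and thin $\mathcal F$ in $\ell$ rounds. In round $j$, split the surviving tuples into groups of size $a$, discarding any remainder. From each group, keep one tuple with $|\ip{g^j}{v^j}|\ge\theta q/4$, if there is one. By Markov's inequality, at least half of the groups succeed with probability $1-o(1)$, and then the family shrinks by a factor of at most $4a$. Since $(4a)^\ell\le2^{\delta q}$, some tuple survives all rounds with probability $1-o(1)$. Fix one, and put $z^j=(\ip{g^i}{v^j})_{i\in[\ell]}$. Then $\|z^j\|_\infty\ge\theta q/4$ for all $j$.

Finally, draw an independent uniform point $\xi$ of the probability simplex in $\R^\ell$. Copy each coordinate of $g$, independently, from $g^i$ with probability $\xi_i$. The vector $g$ is uniform. Given $\xi$ and the $g^i$, the variable $\ip g{v^j}$ has mean $\ip\xi{z^j}$ and variance at most $\Lambda^2q$. A hyperplane through the origin contains $\xi$ with probability zero. So, by compactness, there is $\eta=\eta(\ell)>0$ with $\Pr[|\ip\xi z|<\eta\|z\|_\infty]\le1/(4\ell)$ for all $z$. It follows that $\Psi(g)\ge\eta\theta q/8$ with probability at least $1/2$, and that $\mathbb E\Psi\ge\eta\theta q/16$. Changing one sign of $g$ changes $\Psi$ by at most $2\Lambda$. The bounded differences inequality gives $\Pr[\Psi<\eta\theta q/32]\le2^{-\Omega(q)}$. \qed
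\end{proof}

\subsection{Correctness of the Reduction}

Take $\ell_0$ from Lemma~\ref{lem:walks} with $C=s\log L$. Take $c\in(0,1]$ so that Lemma~\ref{lem:heavy} holds with $\delta=1/3$ for all tuple lengths up to $4\ell_0$.

A \emph{route} from $\alpha_0$ to $\alpha_{4\ell}$ is a sequence of positions $\alpha_0,\dots,\alpha_{4\ell}$, together with curves $\beta_1,\dots,\beta_{4\ell}$ such that $\beta_j$ takes the values $\alpha_{j-1}$ and $\alpha_j$ on $[k]$. A \emph{pattern} consists of an integer $\ell\le\ell_0$, an ordered set $U$ of $\lceil2^{cq/3}\rceil$ positions and, for each $(\alpha,\alpha')\in U^2$, a list of $\lceil2^{q/3}\rceil$ routes from $\alpha$ to $\alpha'$ with pairwise disjoint sets of interior positions. The number of patterns is finite and independent of $K$ and $N$.

Given a pattern, let $\alpha(i)$ be the first element of $U$ that is heavy for $i$, if there is one. A pair $\{i,i'\}\subseteq[K]$ is \emph{good} if some $\alpha\in U$ reads both $i$ and $i'$, and the following holds for each $j\in\{i,i'\}$: some listed route from $\alpha$ to $\alpha(j)$ has all its positions heavy for $j$, and all values of its curves on $[k]$ quiet for $j$.

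\begin{lemma}\label{lem:good}
For large $q$ and $K\ge K_0(q)$, where $K_0$ is computable, the following holds with probability at least $0.9$: for every pattern, more than $3/4$ of the pairs are good.
\end{lemma}
\begin{proof}
Fix a pattern and indices $i,i'$ in different blocks. Expose $g_i$ and $g_{i'}$ first. Apply Lemma~\ref{lem:heavy} in dimension $2q$ to the tuples $((\alpha,0),(0,\alpha))$ with $\alpha\in U$. With probability $1-o(1)$ as $q\to\infty$, some $\alpha\in U$ is heavy for both indices. Apply the lemma also to the interiors of the routes of each list. Except with probability $2|U|^22^{-cq}=o(1)$, every list has a route whose interior is heavy for $i$, and one whose interior is heavy for $i'$.

We can thus choose $\alpha$ and the two routes as functions of $g_i,g_{i'}$. There remain $O(k\ell_0)$ quietness conditions, which involve only unexposed vectors. Each of the sums concerned has expectation at most $\rho\Lambda\sqrt q\le\Lambda q^{5/8}$. By Markov's inequality, all the conditions hold with probability $1-o(1)$.

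These estimates are uniform over patterns, and only a fraction $O(\rho/K)$ of the pairs lie within a block. So the expected fraction of good pairs is at least $7/8$ for large $q$ and $K$. Pairs that involve disjoint sets of blocks are independent, so the variance of this fraction is $O(\rho/K)$. Chebyshev's inequality and a union bound over the patterns conclude the proof. \qed
\end{proof}

\begin{lemma}\label{lem:gap}
For a yes-instance, $r_k(M)\le r$. For a no-instance, $r_k(M)\ge r^{s-\varepsilon/2}$ whenever the event of Lemma~\ref{lem:good} occurs.
\end{lemma}
\begin{proof}
\textbf{Yes-instances.} Let $x$ be a transversal clique. It is valid at every position. At each site $(t,\alpha)$, select the two endpoints and the label of $\varphi_\alpha(x)$. These are $r$ columns, and the endpoints cover all labels. Since $t\mapsto\varphi_{\beta(t)}(x)$ is a polynomial of degree less than $s$, the test of $\beta$ is the sum of the $k$ selected labels at its sites.

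\textbf{No-instances.} Let $\J$ be a generating set. We may assume $|\J|\le L^{sq}$. For each test outside $\J$, fix $k$ labels as in Lemma~\ref{lem:test}, and join every two of them by an edge. This defines a multigraph on the labels in $\J$, with degrees at most $kL^{sq}$. Color each label by its position.

While there are a vertex $u$ and a color $\alpha$ such that more than a fraction $2^{-q}$ of the remaining edges at $u$ lead to $\alpha$, orient these edges away from $u$, delete them, and add $\alpha$ to a list attached to $u$. Each such step multiplies the degree of $u$ by less than $1-2^{-q}$. So every list has length at most $\lambda=1+2^q\ln(kL^{sq})$.

Suppose that some edges remain at the end. After isolated vertices are removed, Lemma~\ref{lem:walks} applies. Record the positions along its walks and the curves of their edges. This gives a pattern, in which each $\alpha\in U$ is the color of a chosen label, with witness $x^\alpha$. Define a transversal by $x_i=x_i^{\alpha(i)}$, choosing $x_i$ arbitrarily if $\alpha(i)$ does not exist. Let $\{i,i'\}$ be good, with $\alpha$ as in the definition. Lemma~\ref{lem:agree}, applied to each edge of the two walks, gives $x_i=x_i^\alpha$ and $x_{i'}=x_{i'}^\alpha$. These vertices are adjacent, since $x^\alpha$ is valid at $\alpha$. Thus $x$ spans more than $\frac34\binom K2$ edges, a contradiction.

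All edges are therefore oriented. The $k$ labels of each test outside $\J$ form a tournament, so one of them has out-degree at least $(k-1)/2\ge s-1$. A curve is determined by $s$ of its values. The curve of the test is thus determined by this label, $s-1$ other indices in $[k]$, and $s-1$ entries of the label's list. As $\lambda=O(q2^q)$, we obtain for large $q$
\[
L^{sq}\le|\J|+|\J|\,2^k\lambda^{s-1}\le|\J|\,2^{sq}.
\]
Hence $|\J|\ge(L/2)^{sq}\ge r^{s-\varepsilon/2}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}(b)]
Suppose that an admissible algorithm returns $O(r^{s-\varepsilon})$ columns. For large $q$, this is fewer than $r^{s-\varepsilon/2}$. Run it on $(M,r)$ for ten times its expected time bound, and accept if it returns a generating set with fewer than $r^{s-\varepsilon/2}$ columns. By Lemma~\ref{lem:gap}, this solves GAP-CLIQUE with error probability at most $0.1$.

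Given an instance of planted clique, split its vertices into $K=\lceil20\ln N\rceil$ nearly equal parts. With probability $1-o(1)$, a planted clique of size $\lceil N^\delta\rceil$ meets every part, which gives a yes-instance. By Hoeffding's inequality, $G(N,1/2)$ is a no-instance except with probability $N^K\exp(-K(K-1)/16)=o(1)$.

Let $q$ tend to infinity with $N$, slowly enough that $K\ge K_0(q)$ and $2^qf(r)\le N$. By~\eqref{eq:size}, the total running time is $N^{O(1+K(\log q)/\rho)}=N^{o(\log N)}$. This contradicts Assumption~\ref{as:spc}. \qed
\end{proof}

\section{Proof of Theorem~\ref{th:np}: NP-Hardness of Approximation}\label{app:np}

An instance of MIN-REP is a bipartite graph with a set of symbols for each vertex and a nonempty relation $R_e$ for each edge $e=uv$. One must select the fewest pairs $(v,a)$ so that each edge has selected pairs $(u,a),(v,b)$ with $(a,b)\in R_e$. By the PCP theorem and parallel repetition, this optimum $\mathrm{OPT}$ is NP-hard to approximate within any constant. For instances of size $T$ and any $\varepsilon>0$, it cannot be approximated in polynomial time within $2^{\log^{1-\varepsilon}T}$, unless NP has quasi-polynomial-time algorithms~\cite{kortsarz,raz}.

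Let $T$ be $k$ plus the number of pairs $(v,a)$ plus $\sum_e|R_e|$. Use one site row for each vertex, for each edge, and for each of $k-3$ dummies. Add a coordinate with unit vector $\mathbf f_{v,a}$ for each pair $(v,a)$, and a coordinate plane $\iota_v(\R^2)$ for each vertex. For $\tau\in[T]$, put $p_\tau=(\tau,\tau^2)$. The columns are:
\begin{itemize}
\item labels $\mathbf e_v+\mathbf f_{v,a}+\iota_v(p_\tau)$;
\item corners $\mathbf e_v+\mathbf f_{v,a}+\iota_v(z)$, for $z\in\{(0,0),(2T^2,0),(0,2T^2)\}$;
\item connectors $\mathbf e_e-\mathbf f_{u,a}-\mathbf f_{v,b}$ for $(a,b)\in R_e$, and the unit vectors of the dummies;
\item tests $\mathbf e_u+\mathbf e_v+\mathbf e_e+\iota_u(p_\tau)+\iota_v(p_\tau)$ plus the sum of the dummy vectors, for $e=uv$.
\end{itemize}
We make the matrix nonnegative and reduce it to $k+1$ rows as in Appendix~\ref{app:main}.

The corners cover the labels. Selecting all corners, connectors and dummies, and the labels of an optimal solution for every $\tau$, shows that $r_k(M)\le4T\cdot\mathrm{OPT}$.

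Conversely, a representation of a test can use only tests of the same edge and single-site columns on its $k$ sites. If the tests have total coefficient $1$, strict convexity of the parabola forces the test itself to be selected. Otherwise, one single-site column is needed for each of the $k$ sites, so no test is used and all coefficients equal $1$. The remaining rows then force two labels with the same $\tau$ as the test and with $(a,b)\in R_e$. For each $\tau$, replacing every selected test by two suitable labels thus gives a solution of MIN-REP. Hence $r_k(M)\ge T\cdot\mathrm{OPT}/2$. The reduction has polynomial size and preserves approximation ratios up to a factor $8$, which proves the theorem. \qed

\end{document}
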